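\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\mathrm{pr}}
\def\op{{\mathrm o}}
\def\bl{{\mathrm b}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{Imitating complete randomization in response-adaptive trials with prioritized composite endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oracle that knew the net treatment benefits in a trial could assign patients independently, with the target allocation as probabilities. This paper determines how closely a response-adaptive design can imitate that oracle for an observer who sees the assignments but not the blinded endpoints. When all endpoints are blinded, the locally minimax Kullback--Leibler divergence after $n$ patients is $\{\frac12\sum_j(\lambda_j^{1/2}-1)_+^2+o(1)\}\log n$, where the $\lambda_j$ are the eigenvalues of the efficiency bound for the allocation proportions relative to the multinomial covariance. Unblinded endpoints add an explicit term. One design attains the bound at all response distributions. If everything is blinded and all $\lambda_j<1$, its divergence stays bounded, so that the entire infinite list of assignments after a long enough initial stretch is arbitrarily close in total variation to the oracle's. If some $\lambda_j>1$, no design does this on a neighbourhood. For the usual net-benefit target and similar arms, imitation is possible with three or more arms, whatever the endpoint hierarchy, and impossible with two arms and a continuous endpoint.
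\end{abstract}

\section{Introduction}
\label{sec:intro}

A response-adaptive design steers the allocation proportions towards a target that depends on the unknown response distributions. Designs with a common target are usually ranked by the variance of these proportions. \citet{HRZ2006} gave a lower bound for that variance, which is approached by the doubly adaptive biased coin design \citep{HZ2004} and attained by the efficient randomized-adaptive design \citep{HZH2009} and its multi-arm successors \citep{AHZ2025,YDK2026,Zhang2026}. \citet{Mukherjee2026} introduced targets built from the net benefits of generalized pairwise comparisons, and \citet{BFZ2026} treat general functionals of the response distributions.

The other classical criterion is unpredictability, which guards against selection bias when past assignments are known \citep{BH1957}. \citet{Zhang2026} identifies the optimal limiting entropy and selection bias for a given target, and shows that both are compatible with efficiency. These are first-order criteria, however, and many designs meet them. They do not show that the list of assignments resembles a completely randomized list.

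The target used by \citet{Mukherjee2026} suggests a sharper question. Its $k$th component is the probability that arm $k$ wins a comparison between fresh patients from two randomly chosen arms. With an unlimited supply of such patients one could therefore randomize independently with exactly the target probabilities, without ever knowing them. A trial gains only one response per assignment, and has to use each response many times. Can this reuse be concealed from an investigator who sees all the assignments, as in an open-label trial, but only some of the endpoints? The null simulations of that paper hint that there is room to do so: with three arms, the efficient design has slightly less variable proportions than complete randomization, with standard deviations of about $0.021$ and $0.023$.

The question does not appear to have been studied, but it has relatives. \citet{Lane2019} examines the information carried by the arm sizes. Bernoulli factories \citep{KO1994} and sample amplification \citep{AGSV2020} generate draws from an unknown law, without the constraint of one output per input in real time. Logarithmic redundancy is familiar in universal coding \citep{Rissanen1984}, where plug-in rules give constants that are ratios of variances \citep{GdR2005}. The closest idea comes from the insider trading model of \citet{Kyle1985}, in which linear feedback from a private Gaussian signal is chosen so that the observed process remains a Brownian motion in its own filtration \citep{BP1998,FWY1999}. The design below borrows that idea. Here the responses have unknown and non-Gaussian laws, the assignments decide which responses are collected, and concealment may be impossible, in which case its least cost is sought.

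There are three results. The first is a lower bound, valid for every design, on the divergence between the visible record of the trial and that of the oracle. The second is a design that attains this bound, including its constant, and has bounded divergence below a sharp threshold. The third locates the threshold for the net-benefit target between two arms and three. Section~\ref{sec:framework} defines the problem and the design, \S\ref{sec:asymptotics} states the results, \S\ref{sec:application} evaluates the threshold for a melanoma trial, and \S\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

\section{Framework}
\label{sec:framework}

\subsection{Net benefits, the open record and the oracle}

There are $K\geq2$ arms, with response laws $P=(P_1,\ldots,P_K)$ on a standard Borel space. Patient $m$ is assigned to arm $k(m)$, with indicator vector $X_m$, and gives a response $\xi_m$ without delay. Let $N_m=\sum_{i\leq m}X_i$ and $\mathcal F_m=\sigma(X_i,\xi_i:i\leq m)$. A design specifies the probability vectors $p_{m+1}=E(X_{m+1}\mid\mathcal F_m)$ as functions of the past that do not involve $P$. Given $\mathcal F_m$ and $k(m+1)=k$, the response $\xi_{m+1}$ has law $P_k$.

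Responses are compared through a fixed measurable kernel with $h(a,b)=-h(b,a)$ and $|h|\leq1$. This covers any hierarchy of endpoints, including censored times scored by Gehan's rule. The net benefits are $\Delta_{jk}=(P_j\otimes P_k)h$, and the target is $\upsilon=\rho(\Delta)$, where $\Delta=(\Delta_{jk})_{j<k}$. The main example of \citet{Mukherjee2026} can be written
\begin{equation}
\label{eq:target}
\rho_k(\Delta)=\frac{2}{K(K-1)}\sum_{j\neq k}\frac{1+\Delta_{kj}}{2},
\end{equation}
which is the winning probability described in \S\ref{sec:intro}, ties being settled by a fair coin.

The observer sees the assignments and a function $\omega(\xi_m)$ of each response that takes finitely many values, such as a toxicity grade. Full blinding corresponds to constant $\omega$. The sequence of pairs $\{X_i,\omega(\xi_i)\}$ is called the \emph{open record}, and $\mathcal A_m$ is the $\sigma$-field generated by its first $m$ terms. The \emph{oracle} assigns patients independently with probabilities $\upsilon$. Put $q_{m+1}=E(X_{m+1}\mid\mathcal A_m)$. By the chain rule, the Kullback--Leibler divergence of the law of the first $n$ terms of the open record from their law under the oracle is
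\begin{equation}
\label{eq:D}
D_n(P)=\sum_{m=1}^nE\{\kl(q_m,\upsilon)\},\qquad \kl(q,\upsilon)=\sum_{k=1}^Kq_k\log(q_k/\upsilon_k).
\end{equation}
Let $t_m(P)$ be the total variation distance between the laws of the infinite sequence $\{X_i,\omega(\xi_i)\}_{i>m}$ under the design and under the oracle. The design \emph{imitates the oracle at $P$} if $t_m(P)\to0$. An observer who knows both $P$ and the design, and who watches for ever from a late enough patient onwards, then has almost no power to tell the two apart.

\subsection{Open and blinded parts of the efficiency bound}

In matrix expressions, probability and indicator vectors are represented by their first $d=K-1$ coordinates. Let $C=\diag(\upsilon)-\upsilon\upsilon^\T$ be the $d\times d$ multinomial covariance. Put $\rho'_{kj}=\partial\rho/\partial\Delta_{kj}$ and $\rho'_{jk}=-\rho'_{kj}$ for $k<j$, and define
\[
\psi_k(a)=\sum_{j\neq k}\rho'_{kj}\{P_jh(a,\cdot)-\Delta_{kj}\},\qquad
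\Sigma=\sum_{k=1}^K\upsilon_k^{-1}P_k(\psi_k\psi_k^\T).
\]
The matrix $\Sigma$ is the efficiency bound for the allocation proportions considered by \citet{Mukherjee2026}. Standardize the influence functions and split them into open and blinded parts,
\begin{equation}
\label{eq:g}
g_k=\upsilon_k^{-1}C^{-1/2}\psi_k,\qquad g_k^\op=E_{P_k}(g_k\mid\omega),\qquad g_k^\bl=g_k-g_k^\op,
\end{equation}
and set
\begin{equation}
\label{eq:Lambda}
\Lambda^\op=\sum_k\upsilon_k\var_{P_k}(g_k^\op),\qquad \Lambda^\bl=\sum_k\upsilon_k\var_{P_k}(g_k^\bl).
\end{equation}
Then $\Lambda^\op+\Lambda^\bl=C^{-1/2}\Sigma C^{-1/2}$, and $\Lambda^\op=0$ under full blinding. With $\lambda_1\geq\cdots\geq\lambda_d$ the eigenvalues of $\Lambda^\bl$, the constant that governs imitation is
\begin{equation}
\label{eq:kappa}
\kappa(P)=\frac12\tr\Lambda^\op+\frac12\sum_{j=1}^d(\lambda_j^{1/2}-1)_+^2 .
\end{equation}

\subsection{The imitating design}
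\label{subsec:design}

For $\lambda\geq0$ and $m\geq3$, let
\begin{equation}
\label{eq:coef}
\delta_m(\lambda)=\max\{1-\lambda,(\log m)^{-1/2}\},\qquad
x_m=(\lambda+\delta_m)^{1/2},\qquad \eta_m=\lambda/\delta_m,\qquad G_m=x_m/\delta_m .
\end{equation}
These functions act on symmetric matrices through their eigenvalues.

The first $m_0\geq3$ patients are assigned by restricted randomization, at least one to each arm. For $m\geq m_0$, let $\hat P_{m,k}$ be the empirical laws and $\hat\Delta_m$ the empirical net benefits. Let $\hat\upsilon_m$ be the Euclidean projection of $\rho(\hat\Delta_m)$ on the probability vectors whose $K$ entries are at least $m^{-1/4}/K$. Compute $\hat C_m$, $\hat g^\bl_{m,k}$ and $\hat\Lambda_m^\bl$ from the definitions above with $\hat P_{m,k}$ and $\hat\upsilon_m$ in place of $P_k$ and $\upsilon$, taking a conditional mean over an empty cell to be zero. Starting from $V_{m_0}=0$, assign patient $m+1$ with probabilities
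\begin{equation}
\label{eq:design}
p_{m+1}=\hat\upsilon_m+m^{-1}\hat C_m^{1/2}\{G_m(\hat\Lambda^\bl_m)-I\}V_m,
\end{equation}
omitting the second term if its norm exceeds $m^{-1/4}/(2K^2)$. Then update
\begin{equation}
\label{eq:update}
V_{m+1}=\{I+\eta_m(\hat\Lambda^\bl_m)/m\}^{-1}V_m+\hat g^\bl_{m,k(m+1)}(\xi_{m+1})
-x_m(\hat\Lambda^\bl_m)\hat C_m^{-1/2}(X_{m+1}-p_{m+1}).
\end{equation}
Every arm has probability at least $m^{-1/4}/(2K)$, and the final sample size is not needed.

The following heuristic explains the rule under full blinding with $\lambda_1<1$. To first order, \eqref{eq:design} is then a doubly adaptive biased coin with a matrix gain,
\begin{equation}
\label{eq:dbcd}
p_{m+1}\approx\hat\upsilon_m+\Gamma(\hat\upsilon_m-N_m/m),\qquad \Gamma=\Sigma(C-\Sigma)^{-1}.
\end{equation}
An excess of patients on an arm tells the observer two things: the arm has probably been lucky in its responses, and the coin will push against it. If the counts have multinomial covariance, the regression of $\hat\upsilon_m-\upsilon$ on $N_m/m-\upsilon$ has coefficient $\Sigma C^{-1}$. The two effects cancel when $(I+\Gamma)\Sigma C^{-1}=\Gamma$, which gives the gain in \eqref{eq:dbcd}.

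\section{Asymptotic properties}
\label{sec:asymptotics}

\subsection{Conditions}

\begin{condition}
\label{cond:A}
The map $\rho$ takes $[-1,1]^{K(K-1)/2}$ into the probability simplex and is twice continuously differentiable.
\end{condition}

\begin{condition}
\label{cond:B}
Every $\upsilon_k$ is positive, and every value of $\omega$ has positive probability under every $P_k$.
\end{condition}

Target \eqref{eq:target} satisfies Condition~\ref{cond:A}. The laws satisfying Condition~\ref{cond:B} form an open subset $\mathcal P$ of a complete metric space under total variation, and neighbourhoods refer to this metric. By Baire's theorem, a meagre subset of $\mathcal P$ contains no neighbourhood. The functions $\kappa$ and $\lambda_1$ are continuous on $\mathcal P$. Lower bounds cannot hold at each single $P$, because a design with fixed probabilities might happen to be the oracle.

\subsection{Main results}

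\begin{theorem}
\label{thm:lower}
Under Conditions~\ref{cond:A} and \ref{cond:B}, every design satisfies, for every neighbourhood $\mathcal U$ of $P$,
\[
\liminf_{n\to\infty}\ \sup_{P'\in\mathcal U}\frac{D_n(P')}{\log n}\geq\kappa(P).
\]
Moreover, $\limsup_nD_n(P)/\log n\geq\kappa(P)$ for all $P$ outside a meagre subset of $\mathcal P$.
\end{theorem}

\begin{theorem}
\label{thm:upper}
Under Conditions~\ref{cond:A} and \ref{cond:B}, put $r_n=1$ if $\lambda_1(P)<1$ and $r_n=(\log n)^{1/2}$ otherwise. For design \eqref{eq:design}--\eqref{eq:update},
\[
D_n(P')\leq\kappa(P')\log n+O(r_n),
\]
uniformly over $P'$ in a neighbourhood of $P$. Also, $N_n/n\to\upsilon$ almost surely, and $n^{1/2}(\hat\Delta_n-\Delta)$ has the same normal limit as under the oracle.
\end{theorem}

\begin{theorem}
\label{thm:threshold}
Assume Conditions~\ref{cond:A} and \ref{cond:B}.

\textup{(i)} If $\Lambda^\op=0$ and $\lambda_1<1$, then design \eqref{eq:design}--\eqref{eq:update} has $\sup_nD_n(P)<\infty$ and imitates the oracle at $P$.

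\textup{(ii)} If $\Lambda^\op\neq0$ or $\lambda_1>1$, there is $c(P)>0$ such that $\sup_{P'\in\mathcal U}t_m(P')\geq c(P)$ for every design, every $m$ and every neighbourhood $\mathcal U$ of $P$. Any one design imitates the oracle at only a meagre set of such $P$.
\end{theorem}

Theorems~\ref{thm:lower} and \ref{thm:upper} identify $\kappa(P)$ as the exact local minimax constant. Theorem~\ref{thm:lower} assumes neither consistency nor regularity of the design. Under full blinding, Theorem~\ref{thm:threshold} says that imitation is possible when $C-\Sigma$ is positive definite and impossible when $C-\Sigma$ has a negative eigenvalue. A comparison of two covariance matrices thus decides whether the whole law of the assignment sequence can be reproduced.

\begin{remark}[existing designs]
Imitation forces $n^{1/2}(N_n/n-\upsilon)$ to have limit $N(0,C)$. Efficient designs have limiting covariance $\Sigma$, so none of them imitates the oracle in the setting of Theorem~\ref{thm:threshold}(i), even if its limiting entropy is optimal. The doubly adaptive biased coin with scalar gain $\gamma$ has limiting covariance $\{C+2(1+\gamma)\Sigma\}/(1+2\gamma)$ \citep{HZ2004}, which equals $C$ only if $\Sigma=\gamma C/(1+\gamma)$.
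\end{remark}

\begin{remark}[selection bias]
Suppose that the observer uses the open record to guess an arm $k_m^*$ for patient $m$. By Pinsker's inequality, the expected excess of correct guesses over chance satisfies
\[
\sum_{m\leq n}E(X_{m,k_m^*}-\upsilon_{k_m^*})\leq\sum_{m\leq n}[E\{\kl(q_m,\upsilon)\}/2]^{1/2}.
\]
In the setting of Theorem~\ref{thm:threshold}(i) the terms on the right are square summable. The excess is therefore $o(n^{1/2})$ for every guessing strategy, whereas first-order optimality asks only for $o(n)$.
\end{remark}

\subsection{Example: two arms and three}

For a law $P_0$, write $\varphi(a)=P_0h(a,\cdot)$, $\sigma^2=\var(\varphi)$ and $\sigma_\op^2=\var\{E(\varphi\mid\omega)\}$.

\begin{proposition}
\label{prop:arms}
Let the target be \eqref{eq:target}.

\textup{(i)} If $P_1=\cdots=P_K=P_0$, then $\sigma^2\leq1/3$ and
\[
\Lambda^\op=\frac{K^2\sigma_\op^2}{(K-1)^2}I,\qquad \Lambda^\bl=\frac{K^2(\sigma^2-\sigma_\op^2)}{(K-1)^2}I .
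\]

\textup{(ii)} If $K\geq3$, there is $c_K>0$, depending only on $K$, such that $\lambda_1<1$ whenever the $P_k$ are within total variation distance $c_K$ of one another.

\textup{(iii)} If $K=2$, the responses are real and continuously distributed, $h(a,b)=\mathrm{sign}(a-b)$ and $|\Delta_{12}|\leq0.79$, then $\Sigma>C$ and hence $\kappa(P)>0$.
\end{proposition}

Consider identical arms and one blinded continuous endpoint, so that $\sigma^2=1/3$. With two arms, $\lambda_1=4/3$ and $\kappa=7/6-2/\surd3\approx0.012$. With three arms, $\lambda_1=\lambda_2=3/4$, the gain in \eqref{eq:dbcd} is $3$, and the entropy of the first $n$ assignments is $n\log3-O(1)$.

Now keep the arms identical, but suppose that only the first endpoint is blinded. Let $\omega$ consist of the remaining endpoints, assumed discrete and independent of the first. If $\pi^{\rm tie}$ is the probability of a tie on the first endpoint and $\varphi_2$ is the analogue of $\varphi$ for the rest of the hierarchy, then $E(\varphi\mid\omega)=\pi^{\rm tie}\varphi_2$. For three arms this gives
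\[
\kappa=\tfrac94(\pi^{\rm tie})^2\var(\varphi_2)\leq\tfrac34(\pi^{\rm tie})^2 .
\]
The cost of leaving the lower tiers unblinded is thus quadratic in the probability that a comparison reaches them.

\section{Application: a three-arm melanoma trial}
\label{sec:application}

\citet{Mukherjee2026} models progression-free survival in the open-label \textsc{columbus} trial by Weibull laws with shape $1.3$ and medians $14.9$, $9.6$ and $7.3$ months. Censoring at $36$ months leaves fewer than $0.3\%$ of the pairs from any two arms undecided, and is ignored here. The hazards are proportional to $(a_1,a_2,a_3)=(1,1.771,2.528)$. With $F_j$ the distribution function on arm $j$,
\[
E_{P_k}(F_j)=\frac{a_j}{a_j+a_k},\qquad
\cov_{P_k}(F_j,F_l)=\frac{a_k}{a_k+a_j+a_l}-\frac{a_k^2}{(a_k+a_j)(a_k+a_l)} .
\]
For target \eqref{eq:target}, these formulae give $\upsilon\approx(0.452,0.316,0.232)$ and
\[
\Sigma\approx\begin{pmatrix}0.1284&-0.0631\\-0.0631&0.1588\end{pmatrix},\qquad
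C\approx\begin{pmatrix}0.2477&-0.1429\\-0.1429&0.2163\end{pmatrix}.
\]
The proportions simulated in that paper differ slightly, since its code pools the comparator arms. Under full blinding the eigenvalues are about $0.97$ and $0.51$, so the calibration lies just inside the region where imitation is possible. The larger gain in \eqref{eq:dbcd} exceeds $30$, and the asymptotic approximation should not be assumed accurate at the size of that trial.

\section{Discussion}
\label{sec:discussion}

Each standardized component $\lambda$ of the efficiency bound costs $\frac12\lambda\log n$ in divergence if it comes from open endpoints. It costs only $\frac12(\lambda^{1/2}-1)_+^2\log n$ if it comes from blinded ones. Below the threshold, adaptation can be concealed with no first-order loss in estimating the net benefits. The price is that the allocation proportions have the covariance of complete randomization. Imitation does not keep the target confidential, since the oracle's own assignments gradually reveal it.

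The results are asymptotic, and no simulations have been carried out. The truncation levels in \S\ref{subsec:design} were chosen for the proofs and would need tuning in practice. Responses are assumed immediate, and scoring rules that estimate $h$ from the data are not covered. On the boundary $\Lambda^\op=0$, $\lambda_1=1$, Theorem~\ref{thm:upper} gives $D_n=O\{(\log n)^{1/2}\}$, but the optimal order there remains open.

\appendix
\section*{Appendix}
\subsection*{Proofs}

Standardized vectors are written in an orthonormal eigenbasis of $\Lambda^\bl$, so that $\Lambda^\bl$ is diagonal. A trial can be realized from independent uniform variables for the randomization and one independent sample from each $P_k$, whose $l$th member is the $l$th response on arm $k$. No argument below conditions on the arm sizes, which are informative about the responses.

\vspace{6pt}\noindent\textit{A1. Proof of Theorem~\ref{thm:lower}}\vspace{2pt}\par

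The integration by parts behind the van Trees inequality \citep{GL1995} is applied to the observer's forecasts. Unlike estimators, these forecasts depend on the parameter, and the Fisher information limits how strongly they can do so.

\emph{Step 1 (submodel).} For small $\varepsilon>0$ and $\theta=(\alpha,\beta)\in[-\varepsilon,\varepsilon]^{2d}$, define $P_\theta\in\mathcal U$ by
\begin{equation}
\label{eq:submodel}
dP_{\theta,k}=(1+\alpha^\T g_k^\op)(1+\beta^\T g_k^\bl)\,dP_k ,
\end{equation}
and let $\upsilon_\theta$ be its target. The quantities $C$, $g_k$, $\Lambda^\op$ and $\Lambda^\bl$ continue to refer to $P$. At $\theta=0$, the derivatives of $C^{-1/2}\upsilon_\theta$ in $\alpha$ and $\beta$ are $\Lambda^\op$ and $\Lambda^\bl$.

The law of $\omega$ depends only on $\alpha$, and the law of a response given $\omega$ depends only on $\beta$. Hence $q_m$, as a function of the open record, depends only on $\beta$. The likelihood $\ell_m(\theta)$ of the open record is $\prod_{i\leq m}q_{i,k(i)}$ times the probabilities of the observed values of $\omega$. It is smooth in $\theta$, and its finite support does not depend on $\theta$.

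Give the coordinates of $\theta$ independent priors with density $\varepsilon^{-1}\cos^2\{\pi t/(2\varepsilon)\}$, and call the joint density $\varpi$. In this proof, expectations include the prior. Put
\[
S_m^\op=\nabla_\alpha\log(\varpi\ell_m),\qquad S_m^\bl=\nabla_\beta\log(\varpi\ell_m).
\]
These are square-integrable martingales for $\sigma(\theta)\vee\mathcal A_m$. They are uncorrelated: their initial values are independent and centred, the $i$th increment of $S^\bl$ is determined by $(\theta,\mathcal A_{i-1},X_i)$, and that of $S^\op$ is centred given these. Also,
\[
\iota_{m,j}:=E\sum_{k=1}^K\frac{(\partial q_{m+1,k}/\partial\beta_j)^2}{q_{m+1,k}}=E(S^\bl_{m+1,j})^2-E(S^\bl_{m,j})^2,
\]
with $0/0=0$.

\emph{Step 2 (information bounds).} Let $\bar D_n=\int D_n(P_\theta)\varpi(\theta)\,d\theta$. It suffices to consider those $n$ for which $\bar D_n\leq\kappa(P)\log n$. Write $o_\varepsilon$ for terms that vanish as $\varepsilon\to0$, uniformly in $m$ and $n$, and $o_*$ for terms that vanish as $n\to\infty$ and then $\varepsilon\to0$. Constants in $O(\cdot)$ may depend on $\varepsilon$. Define the logarithmic average
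\[
\langle z_m\rangle=\Big(\sum_{m=1}^{n-1}m^{-1}\Big)^{-1}\sum_{m=1}^{n-1}z_m/m .
\]
For $m\leq n$, the Pinsker and Cauchy--Schwarz inequalities give $|E(N_{m,k}-m\upsilon_{\theta,k})|\leq(m\bar D_n)^{1/2}$. The Fisher information for $\beta_j$ in the open record is at most that in the complete data, which is $\sum_kE_\theta(N_{m,k})\{P_k(g^\bl_{k,j})^2+o_\varepsilon\}$. Therefore
\[
E(S^\bl_{m,j})^2\leq m(\lambda_j+o_\varepsilon)+O\{(m\log n)^{1/2}\},
\]
and the same bound holds for $E|S_m^\op|^2$ with $\tr\Lambda^\op$ in place of $\lambda_j$. Averaging, and summing by parts for the last inequality, gives
\begin{equation}
\label{eq:budget}
\langle E|S_m^\op|^2/m\rangle\leq\tr\Lambda^\op+o_*,\qquad
\langle E(S^\bl_{m,j})^2/m\rangle\leq\lambda_j+o_*,\qquad
\langle\iota_{m,j}\rangle\leq\lambda_j+o_* .
\end{equation}

\emph{Step 3 (integration by parts).} Let $y_m=C^{-1/2}(q_{m+1}-\upsilon_\theta)$ and $u_m=\chi(y_m)$. Here $\chi$ is smooth, $|\chi(y)|\leq|y|$, $\chi(y)=y$ for $|y|\leq\varepsilon$, and $\chi(y)=0$ for $|y|\geq2\varepsilon$. Taylor's formula gives
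\begin{equation}
\label{eq:quad}
2\kl(q_{m+1},\upsilon_\theta)\geq(1-o_\varepsilon)|u_m|^2 .
\end{equation}
Let $\tau_m=\pr(|y_m|\geq\varepsilon)$. Pinsker's inequality gives $\sum_{m<n}\tau_m=O(\log n)$, so $\sum_{m<n}\tau_m/m=O\{(\log n)^{1/2}\}$ and $\langle\tau_m\rangle\to0$. Since $\varpi$ vanishes on the boundary and $q_{m+1}$ is free of $\alpha$,
\begin{align*}
E(u_m^\T S_m^\op)&=-\sum_jE(\partial u_{m,j}/\partial\alpha_j)=\tr\Lambda^\op+o_\varepsilon+O(\tau_m),\\
E(u_{m,j}S^\bl_{m,j})&=-E(\partial u_{m,j}/\partial\beta_j)
\geq\lambda_j-o_\varepsilon-(1+o_\varepsilon)\iota_{m,j}^{1/2}-O\{\tau_m+(\tau_m\iota_{m,j})^{1/2}\}.
\end{align*}
The second line uses
\[
|C^{-1/2}\partial q|^2=\sum_{k=1}^K(\partial q_k)^2/\upsilon_k\leq\max_k(q_k/\upsilon_k)\sum_{k=1}^K(\partial q_k)^2/q_k,
\]
where the maximum is always bounded, and is $1+o_\varepsilon$ when $|y_m|<\varepsilon$. By Cauchy--Schwarz and \eqref{eq:budget},
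\begin{equation}
\label{eq:cross}
\langle E(u_m^\T S_m^\op)\rangle=\tr\Lambda^\op+o_*,\qquad
\langle E(u_{m,j}S^\bl_{m,j})\rangle\geq\lambda_j-\lambda_j^{1/2}-o_* .
\end{equation}

\emph{Step 4 (conclusion).} Put $b_j=1-\lambda_j^{-1/2}$ if $\lambda_j>1$ and $b_j=0$ otherwise, and let $w_m=S_m^\op+\diag(b)S_m^\bl$. Since $m|u_m|^2\geq2u_m^\T w_m-|w_m|^2/m$, \eqref{eq:budget} and \eqref{eq:cross} give
\[
\langle mE|u_m|^2\rangle\geq\tr\Lambda^\op+\sum_j\{2b_j(\lambda_j-\lambda_j^{1/2})-b_j^2\lambda_j\}-o_*=2\kappa(P)-o_* .
\]
With \eqref{eq:D} and \eqref{eq:quad}, this yields $\bar D_n/\log n\geq\kappa(P)-o_*$, which proves the first assertion.

Each $D_n$ is continuous on $\mathcal P$, so the sets $\{P:D_n(P)\leq a\log n\text{ for all }n\geq l\}$, with $a$ rational and $l$ an integer, are closed. If $\limsup_nD_n(P)/\log n<a<\kappa(P)$, then $P$ belongs to such a set and, by the first assertion, not to its interior. The boundary of a closed set is nowhere dense, and the second assertion follows. \hfill$\square$

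\vspace{6pt}\noindent\textit{A2. Linear representation of the imitating design}\vspace{2pt}\par

Write $Y_m\prec a_m$, or $Y_m=O_\prec(a_m)$, if $\|Y_m\|_{L^l}=O(m^ca_m)$ for all $l\geq1$ and $c>0$. In A2--A4, all bounds are uniform in $n$ and over true laws in a small neighbourhood; population quantities refer to the true law. Such bounds multiply, by H\"older's inequality. Sums of martingale differences $\nu_i$ are handled by Burkholder's inequality, $\|\sum_i\nu_i\|_{L^l}^2\leq c_l\sum_i\|\nu_i\|_{L^l}^2$ for $l\geq2$. An event is \emph{overwhelming} if its complement has probability $O(m^{-l})$ for all $l$. All quantities in \eqref{eq:design}--\eqref{eq:update} are bounded deterministically by a power of $m$, so such complements can be ignored.

Put
\[
\mu_m=C^{-1/2}(X_m-p_m),\qquad \zeta_m=g^\bl_{k(m)}(\xi_m),\qquad \zeta_m^\op=g^\op_{k(m)}(\xi_m),
\]
and let $Z_m=\sum_{i\leq m}\zeta_i$ and $Z^\op_m=\sum_{i\leq m}\zeta^\op_i$. The three sequences $\mu_m$, $\zeta_m$ and $\zeta_m^\op$ are bounded martingale differences, mutually uncorrelated given $\mathcal F_{m-1}$, and $Z_m^\op$ is $\mathcal A_m$-measurable. From now on $\delta_m$, $x_m$, $\eta_m$ and $G_m$, without an argument, are the diagonal matrices obtained from $\Lambda^\bl$. The entries of $x_m$ are bounded and at least $1$, those of $\eta_m$ and $G_m$ are $O\{(\log m)^{1/2}\}$, and
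\begin{equation}
\label{eq:identity}
x_mG_m=I+\eta_m .
\end{equation}

\begin{lemma}
\label{lem:linear}
Each of $V_m/m$, $p_{m+1}-\upsilon$ and $N_m/m-\upsilon$ is $O_\prec(m^{-1/2})$, and
\begin{align}
C^{-1/2}(p_{m+1}-\upsilon)&=m^{-1}\{Z_m^\op+Z_m+(G_m-I)V_m\}+O_\prec(m^{-1}),\label{eq:plin}\\
V_{m+1}&=V_m-m^{-1}(\eta_mV_m+Z_m)+\zeta_{m+1}-x_m\mu_{m+1}+\nu_{m+1}+O_\prec(m^{-1}),\label{eq:Vlin}
\end{align}
where the $\nu_m\prec m^{-1/2}$ are martingale differences. Furthermore, there are $\mathcal A_{m+1}$-measurable vectors $T_{m+1}$ such that
\begin{equation}
\label{eq:obs}
T_{m+1}=\mu_{m+1}+m^{-1}G_mZ_m+e_m,\qquad e_m\prec m^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (estimates).} The lower bound on the probabilities and Azuma's inequality show that $\min_kN_{m,k}\geq cm^{3/4}$ is overwhelming for some $c>0$. The bounded differences inequality at fixed sample sizes, with a union bound over those sizes, shows that $|\hat\Delta_m-\Delta|\leq m^{-1/4}$ is overwhelming. Hence $p_{m+1}-\upsilon\prec m^{-1/4}$ and $N_m/m-\upsilon\prec m^{-1/4}$. In particular, it is overwhelming that $N_{m,k}\geq m\upsilon_k/2$ for all $k$ and that $\hat\upsilon_m=\rho(\hat\Delta_m)$.

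The same union bound now shows that any multi-sample $V$-statistic with a fixed bounded kernel differs from its population value by $O_\prec(m^{-1/2})$. This rate passes to $\hat\upsilon_m$, $\hat C_m^{\pm1/2}$, $\hat\Lambda_m^\bl$ and $\hat g^\bl_{m,k}(a)$, which are locally Lipschitz functions of finitely many such statistics. The moment bounds are uniform in $a$, so $\hat\zeta_{m+1}=\hat g^\bl_{m,k(m+1)}(\xi_{m+1})$ satisfies $\hat\zeta_{m+1}-\zeta_{m+1}\prec m^{-1/2}$. The functions \eqref{eq:coef} have Lipschitz constants $O(\log m)$ on bounded intervals, and a function applied to symmetric matrices keeps its Lipschitz constant in the Frobenius norm. Their estimated values therefore also have errors $O_\prec(m^{-1/2})$. Finally,
\begin{equation}
\label{eq:degenerate}
\{(\hat P_{m,j}-P_j)\otimes(\hat P_{m,k}-P_k)\}h\prec m^{-1}\qquad(j\neq k).
\end{equation}
Indeed, at fixed sizes $n_j$ and $n_k$ the $L^l$ norm is $O\{(n_jn_k)^{-1/2}\}$, by Burkholder's inequality applied to each sample in turn. Maximizing over at most $m^2$ pairs of sizes costs a factor $m^{2/l}$, and $l$ is arbitrary.

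\emph{Step 2 (size of $V_m$).} Let $V^*_{m_0}=0$ and $V^*_{m+1}=(I+\eta_m/m)^{-1}V_m^*+\zeta_{m+1}-x_m\mu_{m+1}$. Then $V_m^*\prec m^{1/2}$. The matrix multiplying $V_m$ in \eqref{eq:update} is a contraction, so Step 1 gives
\[
|V_{m+1}-V^*_{m+1}|\leq|V_m-V_m^*|+O_\prec(m^{-1/2}).
\]
Thus $V_m\prec m^{1/2}$, and it is overwhelming that the second term of \eqref{eq:design} is retained. The rates for $p_{m+1}-\upsilon$ and $N_m/m-\upsilon$ follow.

\emph{Step 3 (expansions).} Taylor's formula, \eqref{eq:degenerate} and Step 2 give
\[
C^{-1/2}(\hat\upsilon_m-\upsilon)=\sum_k\upsilon_k\hat P_{m,k}g_k+O_\prec(m^{-1})=m^{-1}(Z_m^\op+Z_m)+O_\prec(m^{-1}),
\]
which proves \eqref{eq:plin}. Since $\hat P_{m,k}\hat g^\bl_{m,k}=0=P_kg_k^\bl$,
\[
P_k\hat g^\bl_{m,k}=-\hat P_{m,k}g_k^\bl-(\hat P_{m,k}-P_k)(\hat g^\bl_{m,k}-g_k^\bl).
\]
The function $\hat g^\bl_{m,k}(a)$ is a linear combination of the functions $\hat P_{m,j}h(a,\cdot)$, $j\neq k$, and of indicators of the values of $\omega(a)$. Its coefficients have errors $O_\prec(m^{-1/2})$. The last term above is therefore a sum of multiples of \eqref{eq:degenerate} and of products of two $O_\prec(m^{-1/2})$ factors, and is $O_\prec(m^{-1})$. Consequently
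\[
E(\hat\zeta_{m+1}\mid\mathcal F_m)=\sum_kp_{m+1,k}P_k\hat g^\bl_{m,k}=-Z_m/m+O_\prec(m^{-1}).
\]
This proves \eqref{eq:Vlin}, with
\[
\nu_{m+1}=\hat\zeta_{m+1}-\zeta_{m+1}-E(\hat\zeta_{m+1}\mid\mathcal F_m)
-\{x_m(\hat\Lambda_m^\bl)\hat C_m^{-1/2}-x_mC^{-1/2}\}(X_{m+1}-p_{m+1}).
\]

\emph{Step 4 (the observer's statistic).} Put $Y_{m+1}=C^{-1/2}(X_{m+1}-\upsilon)-Z_m^\op/m$, and define $\mathcal A_m$-measurable vectors by
\[
W_{m_0}=0,\qquad W_{m+1}=W_m+x_mY_{m+1}-m^{-1}(x_m-I)W_m .
\]
By \eqref{eq:identity}--\eqref{eq:Vlin}, $R_m=V_m-Z_m+W_m$ satisfies
\[
R_{m+1}=\{I-(x_m-I)/m\}R_m+\nu_{m+1}+O_\prec(m^{-1}).
\]
Products of the deterministic matrices in braces are uniformly bounded, because $x_m$ is bounded and $x_m\geq I$. Hence $R_m\prec1$. Now $T_{m+1}=Y_{m+1}+m^{-1}(G_m-I)W_m$ satisfies \eqref{eq:obs}, by \eqref{eq:plin}.
\end{proof}

By Lemma~\ref{lem:linear}, the conditional covariances of $\mu_{m+1}$, $\zeta_{m+1}$ and $\zeta^\op_{m+1}$ given $\mathcal F_m$ are $I$, $\Lambda^\bl$ and $\Lambda^\op$, with errors $O_\prec(m^{-1/2})$. Put $s_m=m^{-1/3}$ in the case $r_n=1$ of Theorem~\ref{thm:upper}, where $\delta_m$ is eventually constant, and $s_m=(\log m)^{-3/2}$ otherwise. In both cases
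\begin{equation}
\label{eq:slow}
m(\delta_m-\delta_{m+1})=O(s_m),\qquad \sum_{i=m_0}^ms_i=O(ms_m),\qquad \sum_{m=m_0}^n\frac{s_m\log m}{m}=O(r_n).
\end{equation}
Unmarked sums over $m$ below run over $m_0\leq m<n$.

\vspace{6pt}\noindent\textit{A3. Divergence when all responses are seen}\vspace{2pt}\par

\begin{lemma}
\label{lem:full}
For design \eqref{eq:design}--\eqref{eq:update},
\[
\sum_{m=1}^nE\{\kl(p_m,\upsilon)\}=\sum_m\frac{\tr\{\Lambda^\op+(x_m-I)^2+\eta_m\}}{2m}+O(r_n).
\]
\end{lemma}

\begin{proof}
Fix a coordinate, with eigenvalue $\lambda$, and suppress its index. Then $E(Z_m^2)=m\lambda+O(m^{2/3})$ and $E(Z_mZ_m^\op)=0$. By \eqref{eq:Vlin},
\[
E(V_{m+1}Z_{m+1})=(1-\eta_m/m)E(V_mZ_m)-E(Z_m^2)/m+\lambda+O(m^{-1/3}).
\]
Hence $E(V_mZ_m)=O(m^{2/3})$, and in the same way $E(V_mZ_m^\op)=O(m^{2/3})$. Next,
\[
E(V_{m+1}^2)=(1-2\eta_m/m)E(V_m^2)+\lambda+x_m^2+O(m^{-1/3}).
\]
Since $\lambda+x_m^2=(1+2\eta_m)\delta_m$, it follows from \eqref{eq:slow} that
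\[
E(V_{m+1}^2)-(m+1)\delta_{m+1}=(1-2\eta_m/m)\{E(V_m^2)-m\delta_m\}+O(s_m),
\]
and so $E(V_m^2)=m\delta_m+O(ms_m)$.

Uniformly over the simplex, $\kl(p,\upsilon)=\frac12|C^{-1/2}(p-\upsilon)|^2+O(|p-\upsilon|^3)$. Insert \eqref{eq:plin}, the moments just found and $E|Z_m^\op|^2=m\tr\Lambda^\op+O(m^{2/3})$. The identity $\lambda+(G_m-1)^2\delta_m=(x_m-1)^2+\eta_m$ gives the stated summand, with error $O(s_m\log m/m)$. The errors are summed by \eqref{eq:slow}.
\end{proof}

\vspace{6pt}\noindent\textit{A4. The effect of blinding, and proof of Theorem~\ref{thm:upper}}\vspace{2pt}\par

The next lemma shows that blinding removes the term in $\eta_m$. It uses the variational inequality of \citet{DV1975}, with a test function modelled on the backward filter of linear smoothing \citep{FP1969}.

\begin{lemma}
\label{lem:hidden}
For design \eqref{eq:design}--\eqref{eq:update},
\[
\sum_{m=1}^nE\{\kl(p_m,\upsilon)\}-D_n\geq\sum_m\frac{\tr\eta_m}{2m}-O(r_n).
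\]
\end{lemma}

\begin{proof}
\emph{Step 1 (variational bound).} Let $\mathbb P$ be the law of the complete data on $n$ patients. Let $\mathbb Q$ be their law when $q_m$, regarded as a function of the open record, is used in place of $p_m$. The left side of the lemma is $E\sum_{m=1}^n\log(p_{m,k(m)}/q_{m,k(m)})=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$.

Under $\mathbb Q$ and given $\mathcal A_n$, the responses are independent, and $\xi_m$ has law $P_{k(m)}$ conditioned on the observed value of $\omega$. Under this conditional law $\zeta_m$ is centred; let $\Psi_m$ and $\Xi_m$ be its cumulant generating function and covariance. If each $f_m$ is a bounded function of the whole open record and of $\xi_1,\ldots,\xi_{m-1}$, successive conditioning gives $E_{\mathbb Q}\exp[\sum_m\{f_m^\T\zeta_m-\Psi_m(f_m)\}]=1$. Jensen's inequality then yields
\begin{equation}
\label{eq:DV}
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\geq\sum_mE\{f_m^\T\zeta_m-\Psi_m(f_m)\}.
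\end{equation}
Here and below, expectations are under $\mathbb P$. The matrix $\Xi_m$ is bounded and $\mathcal F_m$-measurable, with $E(\Xi_m)=E(\zeta_m\zeta_m^\T)=\Lambda^\bl+O(m^{-1/3})$. Since $\zeta_m$ is bounded, $\Psi_m$ has bounded third derivatives, so $\Psi_m(f)\leq\frac12f^\T\Xi_mf+O(|f|^3)$ for all $f$.

\emph{Step 2 (test function).} Put $B_m=G_m/m$. Starting from $J_n=0$ and $U_n=0$, define backwards
\[
A_m=(I+\Lambda^\bl J_{m+1})^{-1},\qquad J_m=A_mJ_{m+1}+B_m^2,\qquad U_m=A_mU_{m+1}+B_mT_{m+1}.
\]
The matrices are deterministic and diagonal, with $0\leq J_m\leq\sum_{i\geq m}B_i^2=O(\log m/m)$. The vectors $U_m$ are $\mathcal A_n$-measurable. Thus $f_m=U_m-J_mZ_{m-1}$ may be used in \eqref{eq:DV}. Write $f_m=H_m+J_m\zeta_m$. By \eqref{eq:obs},
\[
H_m=A_m(H_{m+1}+J_{m+1}\zeta_{m+1})+B_m(\mu_{m+1}+e_m),\qquad H_n=0 .
\]
Let $A_{m,i}=A_m\cdots A_{i-1}$, with $A_{m,m}=I$; its entries lie in $[0,1]$. Then $H_m=H_m'+H_m''$, where
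\[
H_m'=\sum_{i=m}^{n-1}A_{m,i}(A_iJ_{i+1}\zeta_{i+1}+B_i\mu_{i+1})\prec m^{-1/2},\qquad
H_m''=\sum_{i=m}^{n-1}A_{m,i}B_ie_i\prec m^{-1}.
\]
The vector $H_m'$ is centred given $\mathcal F_m$. The identity $J_m=A_m^2(J_{m+1}+\Lambda^\bl J_{m+1}^2)+B_m^2$ and the conditional covariances noted after Lemma~\ref{lem:linear} give
\[
\var(H_m'\mid\mathcal F_m)=J_m+O_\prec(m^{-3/2}).
\]
As $f_m=H_m'+O_\prec(m^{-1})$, it follows that $E\{\Psi_m(f_m)\}\leq\frac12\tr(\Lambda^\bl J_m)+O(m^{-5/4})$.

For the linear term, $E(\zeta_m^\T H_m')=0$ and $E(\zeta_m^\T J_m\zeta_m)=\tr(\Lambda^\bl J_m)+O(m^{-5/4})$. The remainder is bounded after exchanging the order of summation:
\[
\sum_mE(\zeta_m^\T H_m'')=\sum_{i=m_0}^{n-1}E\Big\{(B_ie_i)^\T\sum_{m=m_0}^iA_{m,i}\zeta_m\Big\}=O(1),
\]
because $B_ie_i\prec i^{-2}$ and the inner sum is $O_\prec(i^{1/2})$. Hence \eqref{eq:DV} gives
\begin{equation}
\label{eq:J}
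\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\geq\frac12\sum_m\tr(\Lambda^\bl J_m)-O(1).
\end{equation}

\emph{Step 3 (evaluation).} Fix a coordinate, with eigenvalue $\lambda$, and put $\pi_m=m\lambda\delta_m/x_m^2$. Then $B_m^2\pi_m=\eta_m/m$. By \eqref{eq:slow} and the recursion for $J_m$,
\[
\pi_{m+1}-\pi_m=\lambda-B_m^2\pi_m^2+O(s_m),\qquad J_{m+1}-J_m=\lambda J_m^2-B_m^2+O(m^{-5/2}).
\]
Thus $L_m=1+\pi_mJ_m\geq1$ satisfies $L_{m+1}-L_m=(\lambda J_m-\eta_m/m)L_m+O(s_m\log m/m)$, and so
\[
\log L_{m+1}-\log L_m\leq\lambda J_m-\eta_m/m+O(s_m\log m/m).
\]
Since $L_n=1$ and $L_{m_0}=O(1)$, summation gives $\sum_m\lambda J_m\geq\sum_m\eta_m/m-O(r_n)$. Substitution in \eqref{eq:J} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:full} and \ref{lem:hidden} give
\[
D_n\leq\sum_m\frac{\tr\{\Lambda^\op+(x_m-I)^2\}}{2m}+O(r_n).
\]
Now $\{x_m(\lambda)-1\}^2=(\lambda^{1/2}-1)_+^2+O\{(\log m)^{-1/2}\}$, and the error is eventually zero when $\lambda$ is bounded away from $1$ from below. This proves the bound on $D_n$. Strong consistency follows from Lemma~\ref{lem:linear} and the Borel--Cantelli lemma. By \eqref{eq:degenerate} and Lemma~\ref{lem:linear},
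\[
\hat\Delta_{n,jk}-\Delta_{jk}=\frac1n\sum_{i=1}^n\Big[\frac{X_{i,j}}{\upsilon_j}\{P_kh(\xi_i,\cdot)-\Delta_{jk}\}
+\frac{X_{i,k}}{\upsilon_k}\{P_jh(\cdot,\xi_i)-\Delta_{jk}\}\Big]+O_\prec(n^{-1}).
\]
The summands are bounded martingale differences whose conditional covariances converge to those under the oracle. The martingale central limit theorem gives the last assertion.
\end{proof}

\vspace{6pt}\noindent\textit{A5. Proof of Theorem~\ref{thm:threshold}}\vspace{2pt}\par

In case (i), Theorem~\ref{thm:upper} shows that $D_n$ increases to a finite limit $D_\infty$. By the chain rule and convexity, the divergence between the design and the oracle for the open record of patients $m+1,\ldots,n$ is at most $D_n-D_m$. Pinsker's inequality, with $n\to\infty$, gives $2t_m^2\leq D_\infty-D_m\to0$.

In case (ii), choose $\theta=(\alpha,\beta)$ such that
\[
I^*=\alpha^\T\Lambda^\op\alpha+|\Lambda^\op\alpha+\Lambda^\bl\beta|^2\ >\ I_*=\alpha^\T\Lambda^\op\alpha+\beta^\T\Lambda^\bl\beta .
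\]
If $\Lambda^\op\neq0$, take $\beta=0$ and $\Lambda^\op\alpha\neq0$. Otherwise take $\alpha=0$ and $\beta$ a leading eigenvector of $\Lambda^\bl$. Compare $P$ with the law $P^{(n)}$ given by \eqref{eq:submodel} at $n^{-1/2}\theta$. Put $\phi(z)=2\Phi(z^{1/2}/2)-1$, with $\Phi$ the standard normal distribution function.

Under the oracle, the terms of the open record are independent and identically distributed, with Fisher information $I^*$ in direction $\theta$. By local asymptotic normality there are events $E_n$, determined by the open record of patients $m+1,\ldots,n$, whose oracle probabilities at $P$ and $P^{(n)}$ differ by $\phi(I^*)+o(1)$. This remains true if $E_n$ also requires that at most $n\upsilon_k+n^{2/3}$ of these patients go to arm $k$, for every $k$.

Under any design, the occurrence of $E_n$ is then determined by the uniform variables and the first $\lfloor n\upsilon_k+n^{2/3}\rfloor+m$ members of the sample for each arm. Again by local asymptotic normality, the laws of these fixed-size samples at $P$ and $P^{(n)}$ are at total variation distance $\phi(I_*)+o(1)$. Hence
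\[
\phi(I^*)\leq\phi(I_*)+2\sup_{P'\in\mathcal U}t_m(P'),
\]
and one may take $c(P)=\{\phi(I^*)-\phi(I_*)\}/2$.

Finally, $t_m$ is a supremum of continuous functions, so the sets $\{t_m\leq1/l\}$ are closed. If a design imitates the oracle at a law $P$ covered by (ii), then $P$ lies in such a set with $1/l<c(P)$, and hence on its boundary. These countably many boundaries are nowhere dense. \hfill$\square$

\vspace{6pt}\noindent\textit{A6. Proof of Proposition~\ref{prop:arms}}\vspace{2pt}\par

(i) Let $1_k$ be the indicator vector of arm $k$. Then $\rho'_{kj}=(1_k-1_j)/\{K(K-1)\}$ and $\upsilon_k=1/K$, so $\psi_k=(1_k-\upsilon)\varphi/(K-1)$. The formulae follow from $\sum_k\upsilon_k(1_k-\upsilon)(1_k-\upsilon)^\T=C$.

The bound on $\sigma^2$ is the population form of the fact that transitive tournaments maximize the variance of scores \citep{KBS1940}. Let $\xi$ and $\xi'$ be independent with law $P_0$, and let $Q$ be the quantile function of the centred variable $\varphi(\xi)$. Antisymmetry and Cauchy--Schwarz give
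\[
\sigma^2=\tfrac12E[\{\varphi(\xi)-\varphi(\xi')\}h(\xi,\xi')]\leq\tfrac12E|\varphi(\xi)-\varphi(\xi')|
=\int_0^1(2t-1)Q(t)\,dt\leq\sigma/\surd3 .
\]

(ii) By (i), $C^{-1/2}\Sigma C^{-1/2}\leq\frac34I$ for identical arms when $K\geq3$. Since $|h|\leq1$, both $\upsilon$ and $P_k(\psi_k\psi_k^\T)$ are Lipschitz in total variation, with constants depending only on $K$. The claim follows from $\Lambda^\bl\leq C^{-1/2}\Sigma C^{-1/2}$.

(iii) The calculation is of the kind used by \citet{BK1957}. Label the arms so that $1/2\leq\upsilon_2\leq0.895$. Let $L=F_2\circ F_1^{-1}$, $\sigma_1^2=\var_{P_1}(F_2)$ and $\sigma_2^2=\var_{P_2}(F_1)$. On $[0,1]$, the function $L$ has mean $\upsilon_1$ and variance $\sigma_1^2$. Comparing one response on arm 2 with the smaller of two responses on arm 1 gives
\[
\sigma_2^2=\int_0^12(1-t)L(t)\,dt-\upsilon_1^2=\upsilon_1\upsilon_2-\int_0^1(2t-1)\{L(t)-\upsilon_1\}\,dt
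\geq\upsilon_1\upsilon_2-\sigma_1/\surd3 .
\]
Substituting and minimizing over $\sigma_1$,
\[
\frac{\Sigma}{C}=\frac{\upsilon_2\sigma_1^2+\upsilon_1\sigma_2^2}{\upsilon_1^2\upsilon_2^2}\geq\frac1{\upsilon_2}-\frac1{12\upsilon_2^3}.
\]
The right side exceeds $1$ when $12\upsilon_2^2(1-\upsilon_2)>1$. This function of $\upsilon_2$ is unimodal and exceeds $1$ at both $1/2$ and $0.895$. Hence $\Lambda^\op+\Lambda^\bl>1$, so $\Lambda^\op>0$ or $\lambda_1>1$. \hfill$\square$

\end{document}
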